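# GAUGE: Global And local weights Uncovered from Gaussian Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The MILEAGE classifier of Zhang et al. (2013) gives weight $\lambda$ to the best instance of a bag and weight $1-\lambda$ to its global feature vector. This paper asks how many labeled bags are needed to identify that weight when the linear classifier is unknown. For bags of a fixed number of standard Gaussian instances in $\mathbb R^d$, the answer is determined up to constant factors. Distinguishing two weights $\lambda<\lambda'$ at distance $\varepsilon$ takes

$$\Theta\left(\frac{\sqrt d}{\varepsilon}+\min\left\{\frac{\sqrt d}{\varepsilon\lambda'},\ \Big(\frac d\varepsilon\Big)^{2/3}\right\}\right)$$

bags. Thus the right representation can be identified long before a classifier can be learned, and a small local contribution can be polynomially harder to detect than a small global one. A single method, GAUGE, attains the bound in every regime without non-convex optimization.

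## 1. Introduction

An example made of several parts can be described in two ways. Its ***global representation*** is one feature vector for the whole example. Its ***local representation*** is a bag of instances, which Multiple Instance Learning (MIL) scores by its best instance (Andrews et al., 2003). Experiments show that MIL methods do not always outperform ordinary supervised ones (Ray & Craven, 2005; Zhang et al., 2013). MILEAGE (Zhang et al., 2013) therefore mixes the two scores and tunes the mixing weights together with the classifier. Similar mixtures of maximum and average pooling are trained in neural networks (Lee et al., 2016).

Existing MIL theory bounds the number of bags needed for good prediction (Sabato & Tishby, 2012). It does not say how many are needed to learn *which representation the labels depend on, and by how much*. Training both models and comparing them is expensive, since even the global classifier needs $\Omega(d/\varepsilon)$ examples to reach error $\varepsilon$ (Long, 1995).

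Intuitively, one scalar should be cheaper to learn than $d$ coefficients. The difficulty is that the weight multiplies the score of the best instance, and the unknown classifier decides which instance is best.

This paper resolves the question for Gaussian bags with a common weight. Near the purely global rule, the optimal estimation error from $n\ge\sqrt d$ bags passes through three regimes,

$$d^{1/4}/\sqrt n,\qquad d/n^{3/2},\qquad \sqrt d/n,$$

with changes at $n=d^{3/4}$ and $n=d$. At any fixed positive weight, it is $\sqrt d/n$ throughout. The upper bounds use a ratio of moments in which the accuracy of a preliminary classifier cancels. The lower bounds hold for every estimator and lose no logarithmic factors.

## 2. Methodology

### 2.1. Problem Statement and Notation

There are $n$ independent bags. The $i$-th bag is a matrix $B_{i*}=(B_{i1},\dots,B_{im})\in\mathbb R^{d\times m}$ with independent $N(0,1)$ entries, where $m\ge2$. Its global representation is the mean $B_i$ of its instances, as in the synthetic and image experiments of Zhang et al. (2013). Put $x_i=\sqrt m\,B_i$. The label is

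$$Y_i=\mathbb 1\Big\{\lambda\max_j w^TB_{ij}+(1-\lambda)w^TB_i>b/\sqrt m\Big\},\tag{1}$$

where the unit vector $w$, the weight $\lambda\in[0,1]$ and the bias $b$ are unknown. The index $i$ is dropped for a generic bag.

For $t\in\mathbb R^m$, define

$$z(t)=m^{-1/2}\sum_jt_j,\qquad H(t)=\sqrt m\max_jt_j-z(t)\ge0 .$$

In terms of the instance scores $t=B_*^Tw$, Eq. (1) reads $Y=\mathbb 1\{z(t)+\lambda H(t)>b\}$. Adding a multiple of the all-ones vector $\mathbf 1$ to $t$ does not change $H$. Hence $z$ and $H$ are independent when $t$ is standard Gaussian.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The fraction of positive bags is $p=E\,\Phi(\lambda H-b)$, and this equation defines a smooth function $b(\lambda,p)$. A triple $\theta=(w,\lambda,p)$ is *admissible* if $p\in[1/4,3/4]$.

For $\lambda<\lambda'$, let $N(\lambda,\lambda')$ be the least $n$ for which some test distinguishes the two weights with error probability at most $1/3$, for all admissible $w$ and $p$.

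Positive constants $c,C$, and those implicit in $\asymp$, $\Theta$ and $O$, depend only on $m$. The symbol $o(1)$ denotes a quantity that vanishes as $d\to\infty$, uniformly in $n$ and the weights.

### 2.2. Method

Define

$$\alpha(\lambda,p)=E\,\varphi(\lambda H-b),\qquad R(\lambda,p)=b/\alpha .$$

Let $v$ be a unit vector with overlap $\rho=v^Tw$. Supplement A proves that

$$E[Yx]=\alpha w,\qquad E\big[Y(\|B_*^Tv\|^2-m)\big]=\rho^2\alpha b,\tag{2}$$

and that, for fixed admissible $p$,

$$-\partial_\lambda\alpha\asymp\lambda,\qquad \partial_\lambda R\ge c.\tag{3}$$

These facts give two ways to measure the weight. The first estimates $\|E[Yx]\|^2=\alpha^2$. It uses only the global representation, but it loses sensitivity as $\lambda\to0$.

The second uses the instance scores of a preliminary classifier $v$. By Eq. (2),

$$\frac{E[Y(\|B_*^Tv\|^2-m)]}{(v^TE[Yx])^2}=R(\lambda,p)\qquad(\rho\ne0).$$

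The unknown overlap cancels, so $v$ is useful even when it is nearly orthogonal to $w$. Given estimates $\hat p,\hat a,\hat e$ of $p,\rho\alpha,\rho^2\alpha b$, define

$$\Lambda(\hat p,\hat a,\hat e)=\arg\min_{\ell\in[0,1]}\big|R(\ell,\hat p)-\hat e/\hat a^2\big| .$$

Estimates of $p$ are always clipped to $[1/4,3/4]$ before use. Undefined ratios and directions are given arbitrary values.

### 2.3. Residual Refinement for Large Samples

Plain averages have error of order $n^{-1/2}$, which is too large when $n\gg d$. Suppose a triple $\tilde\theta=(v,\tilde\lambda,\tilde p)$ is available, with predicted labels $\tilde Y$ and associated values $\tilde\alpha,\tilde b$. The moments of $\tilde Y$ are known exactly, so only the residual $Y-\tilde Y$ has to be averaged. On fresh bags, compute

$$\begin{aligned}
\hat p&=\tilde p+\operatorname{avg}(Y-\tilde Y),\\
\hat u&=\tilde\alpha v+\operatorname{avg}\big[(Y-\tilde Y)x\big],\\
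\hat e&=\tilde\alpha\tilde b+\operatorname{avg}\big[(Y-\tilde Y)(\|B_*^Tv\|^2-m)\big].
\end{aligned}\tag{4}$$

A better triple makes fewer mistakes, which lowers the variance of the next one.

## 3. Discussions and Theoretical Analysis

Table 1 gives the complete method. It uses $O(nd)$ arithmetic operations, together with $O(\log n)$ evaluations and inversions of scalar functions that do not depend on $d$.

> **If $n\le C_0d$:**
>
> 1. Split the bags into two halves. Let $\hat u_1,\hat u_2$ be their averages of $Yx$, and let $\hat p=\operatorname{avg}Y$.
> 2. Let $\hat\lambda_1$ minimize $|\alpha(\ell,\hat p)^2-\hat u_1^T\hat u_2|$ over $\ell\in[0,1]$.
> 3. Put $v=\hat u_1/\|\hat u_1\|$. Let $\hat e$ be the average of $Y(\|B_*^Tv\|^2-m)$ on the second half, and put $\hat\lambda_2=\Lambda(\hat p,v^T\hat u_2,\hat e)$.
> 4. Output the minimizer over $\ell\in[0,1]$ of $\max\big\{\frac n{\sqrt d}|\ell^2-\hat\lambda_1^2|,\ \frac{n^{3/2}}d|\ell-\hat\lambda_2|\big\}$.
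>
> **If $n>C_0d$:**
>
> 5. Choose any admissible $\theta_0$.
> 6. For $k=1,2,\dots$, while $2^kd$ unused bags remain, evaluate Eq. (4) on that many bags with $\tilde\theta=\theta_{k-1}$. Put $\theta_k=\big(\hat u/\|\hat u\|,\ \Lambda(\hat p,v^T\hat u,\hat e),\ \hat p\big)$.
> 7. Output the weight of the last triple.

*Table 1. GAUGE. The constant $C_0$ is fixed in Supplement B.*

The closest earlier work tests whether labels come from a halfspace. In (Matulef et al., 2010), this is done through the norm of $E[Yx]$, and Step 2 uses that statistic. In (Balcan et al., 2012), $\tilde\Theta(\sqrt d)$ Gaussian examples are shown to be necessary and sufficient at constant distance. Harms (2019) treats rotation-invariant distributions with $\tilde O(\sqrt d\,\varepsilon^{-7})$ examples. Without distributional assumptions, $\Theta(d/\varepsilon)$ examples are needed (Chen et al., 2026). In the present setting these tests concern only the endpoint $\lambda=0$, and they do not use instances.

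In (Kong & Valiant, 2018), which extends the regression results of Dicker (2014), the error of the best linear classifier in a Gaussian logistic model is estimated to within $d^{1/4}/\sqrt n$. That rate matches the first regime here. The results below improve on it for the weight once $n\gg d^{3/4}$, and they give matching lower bounds at every accuracy and every weight.

Several proof ideas have precedents. The update of $\hat u$ in Eq. (4) is a batch perceptron step, and a similar square-root error recursion appears in (Matsumoto & Mazumdar, 2022). The lower bounds use Le Cam's comparison of two mixtures (see Tsybakov, 2009). Theorem 2 combines the pseudo-likelihood score of Besag (1975) with a cavity argument in the sense of Talagrand (2011).

**Theorem 1:** For every admissible triple, the output of GAUGE satisfies, with probability at least $0.9$,

$$|\hat\lambda^2-\lambda^2|\le C\frac{\sqrt d}n,\qquad |\hat\lambda-\lambda|\le C\Big(\frac{\sqrt d}n+\frac d{n^{3/2}}\Big).$$

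If $n>C_0d$, the last triple also has expected classification error at most $Cd/n$.

**Proof:** See Supplement B. □

For the lower bounds, let $Q_\lambda$ be the law of the whole sample when $w\sim N(0,I/d)$ is drawn once and labels follow Eq. (1) with bias $b_\lambda=b(\lambda,1/2)$. Write $\varepsilon=\lambda'-\lambda>0$.

**Theorem 2:** There is $\kappa=\kappa(m)\in(0,1)$ such that, for $n\le\kappa d$,

$$\mathrm{TV}(Q_\lambda,Q_{\lambda'})^2\le C\Big(\frac{\varepsilon\lambda' n}{\sqrt d}+\frac{\varepsilon^2n^3}{d^2}\Big)+o(1).$$

**Proof:** See Supplement C. □

**Theorem 3:** For $n\ge\kappa d$,

$$\mathrm{TV}(Q_\lambda,Q_{\lambda'})\le C\,\frac{\varepsilon n}{\sqrt d}+o(1).$$

**Proof:** See Supplement D. □

Together these give the main result.

**Theorem 4:** For all $d\ge1$ and $0\le\lambda<\lambda'\le1$,

$$N(\lambda,\lambda')\asymp\frac{\sqrt d}{\varepsilon}+\min\left\{\frac{\sqrt d}{\varepsilon\lambda'},\ \Big(\frac d\varepsilon\Big)^{2/3}\right\}.\tag{5}$$

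**Proof:** Since $\lambda'^2-\lambda^2\ge\varepsilon\lambda'$, the upper bound follows from Theorem 1 by thresholding either $\hat\lambda^2$ or $\hat\lambda$.

For the lower bound, note that under $Q_\lambda$ the normalized classifier has bias $b_\lambda/\|w\|$. It is therefore admissible with probability $1-o(1)$. A valid test thus forces $\mathrm{TV}(Q_\lambda,Q_{\lambda'})\ge1/3-o(1)$.

Suppose $n$ is at most $c_1\le1/2$ times the right side of Eq. (5). Then

$$\frac{\varepsilon\lambda'n}{\sqrt d}\le2c_1,\qquad \min\Big\{\frac{\varepsilon n}{\sqrt d},\frac{\varepsilon n^{3/2}}d\Big\}\le2c_1 .$$

If $n\le\kappa d$, the minimum is its second entry, and Theorem 2 applies. If $n\ge\kappa d$, its first entry is at most $2c_1/\sqrt\kappa$, and Theorem 3 applies. For small $c_1$ and $d\ge d_0(m)$, either case rules out a valid test.

For $d<d_0$, the right side of Eq. (5) is $O(1/\varepsilon)$. Fix a unit $w$ and $p=1/2$. By Lemma 2 in Supplement A, the two weights label a bag differently with probability at most $C\varepsilon$. Hence $N\ge c/\varepsilon$. □

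The next theorem shows that GAUGE adapts optimally to the unknown weight. Put

$$r_n(\lambda)=\min\left\{1,\ \frac{\sqrt d}n+\min\Big\{\frac{\sqrt d}{n\lambda},\frac{d^{1/4}}{\sqrt n},\frac d{n^{3/2}}\Big\}\right\}.$$

**Theorem 5:** GAUGE has error at most $Cr_n(\lambda)$ with probability at least $0.9$. Conversely, fix $\lambda$. No estimator has error at most $c\,r_n(\lambda)$ with probability at least $2/3$ at every admissible triple whose weight is within $r_n(\lambda)$ of $\lambda$.

**Proof:** The first claim follows from Theorem 1, because $|\hat\lambda-\lambda|$ is at most both $|\hat\lambda^2-\lambda^2|/\lambda$ and $|\hat\lambda^2-\lambda^2|^{1/2}$.

For the second, take $\varepsilon=c_2r_n(\lambda)$ with $c_2\le1/4$. Pair $\lambda$ with one of $\lambda\pm\varepsilon$ that lies in $[0,1]$. If $\sqrt d/n$ is the larger summand in $r_n$, then $\sqrt d/\varepsilon\ge n/(2c_2)$. Otherwise, both entries of the minimum in Eq. (5) are at least $n/(4c_2)^{2/3}$. For small $c_2$, Theorem 4 gives $N>n$. An estimator with error below $\varepsilon/2$ would contradict this. □

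## 4. Comparison Results

No experiments are reported. Table 2 evaluates Theorem 4 at the two pure representations.

| Comparison | $\varepsilon\ge d^{-1/8}$ | $d^{-1/2}\le\varepsilon\le d^{-1/8}$ | $\varepsilon\le d^{-1/2}$ |
|---|---|---|---|
| Purely global, or weight $\varepsilon$ | $\sqrt d/\varepsilon^2$ | $(d/\varepsilon)^{2/3}$ | $\sqrt d/\varepsilon$ |
| Purely local, or weight $1-\varepsilon$ | $\sqrt d/\varepsilon$ | $\sqrt d/\varepsilon$ | $\sqrt d/\varepsilon$ |

*Table 2. Necessary and sufficient numbers of bags, up to constants.*

Three conclusions follow. (1) Deciding between the two pure representations takes $\Theta(\sqrt d)$ bags. (2) The two directions are not symmetric. At $\varepsilon=d^{-1/8}$, detecting the local contribution takes $\Theta(d^{3/4})$ bags, while detecting the global one takes $\Theta(d^{5/8})$. (3) At high accuracy the asymmetry disappears, and the weight costs a factor $\sqrt d$ fewer bags than learning a halfspace to the same accuracy.

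## 5. Conclusions

This paper determines the sample complexity of the weight between global and local representations for Gaussian bags of any fixed size. One moment method is optimal at every weight and sample size. Three questions remain open: (1) the sharp dependence on the bag size, which is absorbed into the constants here; (2) the effect of unknown covariance or dependent instances; and (3) the estimation of weights that vary with the positive ratio of each bag, as in the full MILEAGE model.

## Supplemental Materials

The following published facts are used.

- **(F1)** Linear images of log-concave distributions are log-concave (Prékopa, 1973).
- **(F2)** For a log-concave density on $[0,\infty)$, the standard deviation is at most the mean (Barlow & Proschan, 1975).
- **(F3)** A density on $\mathbb R$ proportional to $e^{-\lambda^2s^2/2}$ times a log-concave function has variance at most $\lambda^{-2}$ (Brascamp & Lieb, 1976).
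- **(F4)** For $k\le D$, all singular values of a $D\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt D$, with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001).

### A. Moment Identities

By compactness, $b$, $\alpha$ and $R$ are bounded and Lipschitz on $[0,1]\times[1/4,3/4]$, and $\alpha\ge c$ there.

**Lemma 1:** Eqs. (2) and (3) hold.

**Proof:** We have $w^Tx=z$ and $E[Yz\mid H]=\varphi(b-\lambda H)$. The part of $x$ orthogonal to $w$ is independent of $Y$. Hence $E[Yx]=\alpha w$.

Write $B_*^Tv=\rho t+\sqrt{1-\rho^2}\,t'$, with $t'$ standard Gaussian and independent of $t$. The second expectation in Eq. (2) then equals $\rho^2E[Y(\|t\|^2-m)]$. By homogeneity,

$$P\{z(\sigma t)+\lambda H(\sigma t)>b\}=E\,\Phi(\lambda H-b/\sigma).$$

Differentiating at $\sigma=1$ gives $E[Y(\|t\|^2-m)]=\alpha b$.

Let $E_*$ and $\operatorname{Var}_*$ refer to the law of $H$ reweighted by $\varphi(\lambda H-b)/\alpha$. Differentiation at fixed $p$ gives

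$$\partial_\lambda b=E_*H,\qquad \partial_\lambda\alpha=-\lambda\alpha\operatorname{Var}_*H,\qquad \alpha\,\partial_\lambda R=E_*H+b\lambda\operatorname{Var}_*H.$$

Both $E_*H$ and $\operatorname{Var}_*H$ are positive and continuous in $(\lambda,p)$. This proves the first part of Eq. (3).

By symmetry, $H$ has the law of the linear form $\sqrt m\,t_1-z(t)$ conditioned on the convex cone $\{t_1=\max_jt_j\}$. It is log-concave by (F1). Applying (F3) and (F2) to the reweighted law gives

$$\lambda\operatorname{Var}_*H\le\sqrt{\operatorname{Var}_*H}\le E_*H.$$

Finally, $\Phi(-b)\le p\le3/4$ implies $b>-0.7$. Thus $\alpha\,\partial_\lambda R\ge0.3\,E_*H\ge c$. □

**Lemma 2:** Let $(w,\lambda,p)$ and $(v,\tilde\lambda,\tilde p)$ be admissible, with labels $Y$ and $\tilde Y$. Put $\Delta=\|w-v\|+|\lambda-\tilde\lambda|+|p-\tilde p|$. Then

$$E\Big[|Y-\tilde Y|\big(1+\|B_*^Tv\|^4+\|x\|^2/d\big)\Big]\le C\Delta .$$

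**Proof:** We may assume $\Delta\le1$, so that $\|w+v\|\ge1$. Write $Y=\mathbb 1\{w^Tx>\beta\}$ with $\beta=b-\lambda H(B_*^Tw)$, and likewise $\tilde Y=\mathbb 1\{v^Tx>\tilde\beta\}$. The thresholds depend only on the centered instances $B_j-B$, which are independent of $x$. Since $H$ is Lipschitz, $\|\beta-\tilde\beta\|_{L^2}\le C\Delta$.

The labels differ only if

$$|(w+v)^Tx-\beta-\tilde\beta|\le|(w-v)^Tx-\beta+\tilde\beta| .$$

Let $s$ be the coordinate of $x$ along $w+v$. Because $w+v\perp w-v$, this condition confines $s$ to an interval that is independent of $s$ and whose length has $L^2$ norm at most $C\Delta$.

The factor multiplying $|Y-\tilde Y|$ is at most $(1+s^4)V$, where $V$ is independent of $s$ and $EV^2\le C$. Integrate over $s$, using that $(1+s^4)\varphi(s)$ is bounded, and apply Cauchy–Schwarz. □

### B. Proof of Theorem 1

**Stability of the inversion.** If $\rho>0$ and $\eta=|\hat p-p|+|\hat a-\rho\alpha|+|\hat e-\rho^2\alpha b|$, then

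$$|\Lambda(\hat p,\hat a,\hat e)-\lambda|\le C\eta/\rho^2.\tag{6}$$

This is trivial if $\eta\ge c\rho^2$. Otherwise $|\hat e/\hat a^2-R(\lambda,p)|\le C\eta/\rho^2$. Eq. (3) and the definition of $\Lambda$ then give

$$c|\Lambda-\lambda|\le|R(\Lambda,\hat p)-R(\lambda,\hat p)|\le2|R(\lambda,\hat p)-\hat e/\hat a^2|\le C\eta/\rho^2 .$$

The same argument for $\alpha^2$ gives

$$|\hat\lambda_1^2-\lambda^2|\le C\big(|\hat u_1^T\hat u_2-\alpha^2|+|\hat p-p|\big).\tag{7}$$

**The case $n>C_0d$.** Write $\theta_k=(w_k,\lambda_k,p_k)$ and $\rho_k=w_k^Tw$. Let $\Delta_k\le4$ be the distance from $\theta_k$ to the truth, as in Lemma 2.

Condition on the stages before $k$. By Eq. (2), the estimates in Eq. (4) are unbiased for $p$, $\alpha w$ and $\rho_{k-1}^2\alpha b$. By Lemma 2, the scalars $\hat p$, $v^T\hat u$ and $\hat e$ have variance at most $C\Delta_{k-1}/(2^kd)$. The vector $\hat u$ has mean squared error at most $C\Delta_{k-1}/2^k$.

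Since $\|w_k-w\|\le2\|\hat u-\alpha w\|/\alpha$, these bounds and Eq. (6) yield

$$E\|w_k-w\|^2\le C2^{-k}E\Delta_{k-1},$$

$$E|p_k-p|+E\big[|\lambda_k-\lambda|;\ \rho_{k-1}\ge\tfrac12\big]\le C\sqrt{2^{-k}E\Delta_{k-1}/d}.\tag{8}$$

The first bound implies $P(\rho_k<1/2)\le C2^{-k}$, which is also trivially true for $k=0$. Therefore

$$E\Delta_k\le C\sqrt{2^{-k}E\Delta_{k-1}}+C2^{-k}.$$

The sequence $D_k=2^kE\Delta_k$ satisfies $D_k\le C\sqrt{2D_{k-1}}+C$, so it is bounded.

The last stage $J$ has $2^Jd\ge n/4$. Thus $E\Delta_J\le Cd/n$, and Lemma 2 gives the classification bound. None of the constants so far depends on $C_0$. Choose $C_0$ large enough that $P(\rho_{J-1}<1/2)\le0.05$. At $k=J$, the right side of Eq. (8) is at most $C\sqrt d/n$. Markov's inequality now gives both bounds on the weight.

**The case $n\le C_0d$.** We may assume that $n$ exceeds a large constant, since otherwise the claims are trivial. The vectors $\hat u_1,\hat u_2$ are independent, with mean $\alpha w$ and covariance at most $CI/n$. Hence

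$$\operatorname{Var}(\hat u_1^T\hat u_2)\le C(1/n+d/n^2)\le Cd/n^2 .$$

By Eq. (7), $|\hat\lambda_1^2-\lambda^2|\le C\sqrt d/n$ with probability at least $0.97$.

With probability at least $0.97$, we have $w^T\hat u_1\ge\alpha/2$ and $\|\hat u_1\|^2\le Cd/n$, so $\rho\ge c\sqrt{n/d}$. Also, with probability at least $0.97$, the three arguments of $\Lambda$ in Step 3 have total error at most $C/\sqrt n$. Eq. (6) then gives $|\hat\lambda_2-\lambda|\le Cd/n^{3/2}$.

On these events, the objective in Step 4 is at most $C$ at $\ell=\lambda$, and hence also at the output. The triangle inequality finishes the proof. □

### C. Proof of Theorem 2

The proof bounds the derivative of the label distribution in $\lambda$ by a sum of one term per bag, and then shows that these terms are small and nearly uncorrelated. We may assume $n\ge2$.

**Step 1: one bag.** For $\mu\in\mathbb R^m$ and $\|\Sigma-I\|\le1/2$, let $\gamma_{\mu,\Sigma}$ be the density of $N(\mu,\Sigma)$. Let $G_\lambda(y\mid\mu,\Sigma)$ be the probability that $\mathbb 1\{z(t)+\lambda H(t)>b_\lambda\}=y$ under this density. Put

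$$\psi(y,\mu,\Sigma)=\partial_\lambda\log G_\lambda(y\mid\mu,\Sigma).$$

Integrating first along $\mathbf 1$ gives

$$\partial_\lambda G_\lambda(1\mid\mu,\Sigma)=\int_{\mathbf 1^\perp}\big(H(u)-\partial_\lambda b_\lambda\big)\,\gamma_{\mu,\Sigma}\Big(u+\frac{b_\lambda-\lambda H(u)}{\sqrt m}\mathbf 1\Big)\,du .$$

The density $\gamma_{\mu,\Sigma}(t)$ and its first two derivatives in $(\mu,\Sigma)$ are bounded by $Ce^{C\|\mu\|^2-\|t\|^2/8}$. Also $G_\lambda\ge ce^{-C\|\mu\|^2}$, because both label regions have standard Gaussian measure $1/2$. Hence $\psi$ and its first two derivatives in $(\mu,\Sigma)$ are bounded by $Ce^{C\|\mu\|^2}$.

Since $G_\lambda(y\mid0,I)=1/2$ for every $\lambda$, we have $\psi(y,0,I)=0$. By permutation symmetry, $\nabla_\mu G_\lambda(1\mid0,I)=E[Yt]=\alpha\mathbf 1/\sqrt m$. Eq. (3) therefore gives $\|\nabla_\mu\psi(y,0,I)\|\le C\lambda$. Writing $\nu=\|\mu\|^2+\|\Sigma-I\|$, Taylor's theorem yields

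$$|\psi|\le Ce^{C\|\mu\|^2}(\lambda\sqrt\nu+\nu),\qquad \|\nabla_\mu\psi\|\le Ce^{C\|\mu\|^2}(\lambda+\sqrt\nu).\tag{9}$$

**Step 2: the derivative of the sample distribution.** Let $X$ be the $d\times nm$ matrix of all instances. Put

$$\mathcal E=\{\|X^TX/d-I\|\le\kappa_0\},$$

where the small constant $\kappa_0\le1/2$ is chosen in Step 3. By (F4), $\kappa$ can then be chosen so that $P(\mathcal E^c)\le2e^{-cd}$.

Given $X$, the score vectors $t_i=B_{i*}^Tw$ are jointly $N(0,X^TX/d)$. Given also the other score vectors, $t_i$ has a law $N(\mu_i,\Sigma_i)$. The eigenvalues of a Schur complement of a positive definite matrix lie between the extreme eigenvalues of that matrix. Thus $\|\Sigma_i-I\|\le\kappa_0$ on $\mathcal E$. Put $\psi_i=\psi(Y_i,\mu_i,\Sigma_i)$.

Temporarily give each bag its own weight. The partial derivative of $P(Y=y\mid X)$ in the $i$-th weight is continuous. By conditioning on the other score vectors, it equals

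$$E\big[\mathbb 1\{Y_{-i}=y_{-i}\}\,\partial_\lambda G_\lambda(y_i\mid\mu_i,\Sigma_i)\mid X\big]=E\big[\mathbb 1\{Y=y\}\psi_i\mid X\big].$$

Sum over $i$, take absolute values, sum over $y$, and integrate along the common weight. This gives

$$\mathrm{TV}(Q_\lambda,Q_{\lambda'})\le P(\mathcal E^c)+\frac12\int_\lambda^{\lambda'}\sqrt{\mathcal I(\ell)}\,d\ell,\qquad \mathcal I(\ell)=E_\ell\Big[\Big(\sum_i\psi_i\Big)^2;\mathcal E\Big].\tag{10}$$

**Step 3: two bags.** Fix the weight $\ell$. Let $\Pi$ project onto the span of the instances in bags $3,\dots,n$. Put $X'=(B_{1*},B_{2*})$ and

$$a=X'^T\Pi w,\qquad K=X'^T(I-\Pi)X'/d,\qquad M=X'^T\Pi X'/d .$$

Given $X$ and $t_3,\dots,t_n$, the vector $\tau=(t_1,t_2)-a$ is $N(0,K)$. In block notation,

$$\mu_1=a_1+K_{12}K_{22}^{-1}\tau_2,\qquad \Sigma_1=K_{11}-K_{12}K_{22}^{-1}K_{21},\tag{11}$$

and symmetrically for bag 2.

The matrix $dK$ is Wishart with $d-(n-2)m$ degrees of freedom and is independent of $(a,M)$. Its law is unchanged when both off-diagonal blocks change sign. The vector $a$ is distributed as $\|\Pi w\|$ times an independent standard Gaussian vector, and $d\|\Pi w\|^2\sim\chi^2_{(n-2)m}$. Put

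$$k=\|K_{12}\|,\qquad \eta=\|a\|^2+\|K-I\|,\qquad \zeta=\ell^2+\eta,\qquad \bar\eta=\frac nd+\frac1{\sqrt d}.$$

These distributional facts give

$$\|k\|_{L^8}\le C/\sqrt d,\qquad \|\eta\|_{L^4}\le C\bar\eta.\tag{12}$$

The event $\mathcal E$ is contained in $\mathcal E'=\{\|K-I\|\le\kappa_0,\ \|M\|\le2\kappa_0\}$, and $\mathcal E'$ is invariant under the sign change. Work on $\mathcal E'$, where $k\le\sqrt\eta$.

For $s\in[-1,1]$, let $K(s)$ be $K$ with its off-diagonal blocks multiplied by $s$. By convexity, $\|K(s)-I\|\le\kappa_0$. Use $K(s)$ in Eq. (11), and define

$$F(s)=\int\psi_1\psi_2\,\gamma_{0,K(s)}(\tau)\,d\tau .$$

The labels in this integral are functions of $a+\tau$ and do not depend on $s$. At $s=0$, the factors $\psi_1,\psi_2$ are independent and centered, so $F(0)=0$.

We have $\|\mu_i\|^2\le2\|a\|^2+Ck^2\|\tau\|^2$ and $k\le\kappa_0$. Hence, for small $\kappa_0$, Step 1 and Eq. (11) give the following bounds, each up to a factor $Ce^{C\|a\|^2+\|\tau\|^2/100}$:

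$$|\psi_i|\lesssim\sqrt{\eta\zeta}\le\zeta,\qquad |\partial_s\psi_i|\lesssim k\sqrt\zeta,\qquad |\partial_s^2\psi_i|\lesssim k^2,$$

$$|\partial_s^j\gamma_{0,K(s)}|\lesssim k^j\gamma_{0,K(s)}\qquad(j=1,2).$$

Here we used that $\mu_i$ is affine in $s$ with slope $O(k\|\tau\|)$, and that the derivatives of $\Sigma_i$ are $O(k^2)$. Since $\zeta\le2+\|a\|^2$, the product rule gives

$$|F(1)+F(-1)|\le\sup_s|F''(s)|\le Ce^{C\|a\|^2}k^2\zeta .$$

Given $X$, we have $a\sim N(0,M)$. Decrease $\kappa_0$ so that all the factors $e^{C\|a\|^2}$ above have bounded fourth moments on $\mathcal E'$. The sign symmetry, Hölder's inequality and Eq. (12) now give

$$\big|E[\psi_1\psi_2;\mathcal E']\big|=\tfrac12\big|E[F(1)+F(-1);\mathcal E']\big|\le C(\ell^2+\bar\eta)/d,$$

$$E[\psi_1^2;\mathcal E']\le C\bar\eta(\ell^2+\bar\eta),\qquad E[\psi_1^4;\mathcal E']\le C .$$

By the last bound, replacing $\mathcal E'$ with $\mathcal E$ changes the cross term by at most $Ce^{-cd}$.

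**Step 4: summation.** Put $u=n/\sqrt d$. By exchangeability, for $\ell\le\lambda'$,

$$\mathcal I(\ell)\le C\Big(n\bar\eta+\frac{n^2}d\Big)(\lambda'^2+\bar\eta)+o(1)\le C\lambda'^2(u^2+u)+C\frac{n^3}{d^2}+o(1).$$

The theorem is trivial unless $\varepsilon\lambda'u\le1$. In that case $\varepsilon^2\lambda'^2(u^2+u)\le2\varepsilon\lambda'u$, and Eq. (10) completes the proof. □

### D. Proof of Theorem 3

The proof imitates the change of weight by moving $w$. Only $O(d)$ bags near the decision boundary need to be controlled, and revealing a random marking of them keeps the conditional density of $w$ smooth. We may assume that $d$ is large.

**Step 1: marking.** Define

$$L_j(t)=\lambda\sqrt m\,t_j+(1-\lambda)z(t),\qquad h(t)=H(t)-\frac{b_{\lambda'}-b_\lambda}{\varepsilon}.$$

At weight $\lambda$, a bag is positive when $\max_jL_j(t)-b_\lambda>0$. At weight $\lambda'$, the quantity $\varepsilon h(t)$ is added to this score. The function $h$ is invariant under translation along $\mathbf 1$, and $|h(t)|\le C(1+\|t\|)$.

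Put $\delta=\kappa_1d/n$ for a small constant $\kappa_1$, and let

$$t_i=B_{i*}^Tw,\qquad g_i=t_i/\|w\|,\qquad s_{ij}=\big(L_j(t_i)-b_\lambda\big)/\delta .$$

Mark each pair $(i,j)$ independently with probability $1/(1+s_{ij}^2)$. The same rule is used under both hypotheses. Put $\omega_{ij}=1$ for marked pairs and $\omega_{ij}=s_{ij}^{-2}$ for unmarked pairs, and let

$$W_i=(1+\|g_i\|^2)\sum_j\omega_{ij}.$$

Averaging over a mark gives $E[\omega_{ij}\mid s_{ij}]=2/(1+s_{ij}^2)$. The variable $L_j(g_i)$ is Gaussian with variance in $[1,m]$, so its density, weighted by the conditional mean of $1+\|g_i\|^2$, is bounded. Given $w$, the $W_i$ are therefore independent and satisfy

$$E[W_i\mid w]\le C\delta/\|w\|.\tag{13}$$

Let $S$ be the set of bags with at least one mark, and let $X_S$ be the matrix of their instances. We have $W_i\ge1$ for $i\in S$. For small $\kappa_1$, Eq. (13) and Chernoff's bound give $m|S|\le d/4$ with probability $1-o(1)$.

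Given $w$, the scores and the marks, the projections of the instances onto $w^\perp$ are independent standard Gaussians. By (F4), the event

$$\mathcal F=\{X_S^TX_S\succeq(d/16)I\}$$

has probability $1-o(1)$. It depends only on the instances and the marks.

**Step 2: moving the classifier.** Condition on the instances and the marks, with $\mathcal F$ holding. The density of $w$ is $q\propto e^{-U}$, where

$$U(w)=\frac d2\|w\|^2+\sum_{\text{marked}}\log(1+s_{ij}^2)+\sum_{\text{unmarked}}\log(1+s_{ij}^{-2}).$$

The second derivative of each logarithm in $s_{ij}$ is at most $C\omega_{ij}$ in absolute value. Define

$$\xi(w)=X_S(X_S^TX_S)^{-1}\big(h(t_i)\mathbf 1/\sqrt m\big)_{i\in S},\qquad T(w)=w+\varepsilon\xi(w),$$

with $\xi=0$ if $S$ is empty. Also put

$$Z=\sum_{i,j}\omega_{ij}\big(h(t_i)^2+\|B_{i*}^T\xi\|^2\big).$$

For $i\in S$, the map $T$ adds $\varepsilon h(t_i)$ to $z(t_i)$ and preserves $H(t_i)$. So the label of such a bag at $(T(w),\lambda)$ equals its label at $(w,\lambda')$.

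For $i\notin S$, both labels equal the label at $(w,\lambda)$, unless some $j$ satisfies

$$\delta|s_{ij}|\le C\varepsilon\big(|h(t_i)|+\|B_{i*}^T\xi\|\big).$$

Any mismatch therefore implies

$$C\varepsilon^2\delta^{-2}Z\ge1.\tag{14}$$

**Step 3: the cost of the move.** Consider the subspace

$$\mathcal L=\big\{X_S(X_S^TX_S)^{-1}(c_i\mathbf 1)_{i\in S}:\ c_i\in\mathbb R\big\}.$$

The field $\xi$ takes values in $\mathcal L$. It is constant on each translate of $\mathcal L$, because $h$ is invariant along $\mathbf 1$. Thus $T$ acts as an ordinary translation on each such translate. By Fubini's theorem,

$$\mathrm{TV}(q,T_\#q)\le\frac\varepsilon2\int|\xi^T\nabla q|\le\frac\varepsilon2\sqrt{E_q(\xi^T\nabla U)^2}.$$

The density $q$ is a Gaussian density times a smooth function with bounded derivatives. So $\xi^T(\nabla^2q)\xi$ integrates to zero on each translate of $\mathcal L$. Each $q\,\omega_{ij}$ has Gaussian decay, and $\nabla^2q=q(\nabla U\nabla U^T-\nabla^2U)$ almost everywhere. Hence

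$$E_q(\xi^T\nabla U)^2=E_q[\xi^T\nabla^2U\,\xi]\le E_q\big[d\|\xi\|^2+C\delta^{-2}Z\big].\tag{15}$$

**Step 4: averaging.** On $\mathcal F$,

$$\|\xi\|^2\le\frac{16}d\sum_{i\in S}h(t_i)^2\le\frac{C(1+\|w\|^2)}d\sum_{i\in S}W_i .$$

For $i\in S$, we have $\|B_{i*}^T\xi\|^2=h(t_i)^2$. For $i\notin S$, condition on $w$, all scores, the marks and $X_S$. The part of $B_{i*}$ orthogonal to $w$ is still standard Gaussian, so the conditional mean of $\|B_{i*}^T\xi\|^2$ is at most $(\|g_i\|^2+m)\|\xi\|^2$.

Use Eq. (13), the independence of distinct bags given $w$, and the bounded second moments of $\|w\|$ and $\|w\|^{-1}$. Since $n\delta=\kappa_1d$, we obtain $E[\|\xi\|^2;\mathcal F]\le C$ and

$$E[Z;\mathcal F]\le C\,E\Big[(1+\|w\|^2)\Big(\sum_iW_i+\frac1d\sum_{i\ne i'}W_iW_{i'}\Big)\Big]\le Cd .$$

Adding the probability of $\mathcal F^c$, the mismatch probability from Eq. (14), and the cost from Eq. (15) gives

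$$\mathrm{TV}(Q_\lambda,Q_{\lambda'})\le o(1)+C\frac{\varepsilon^2d}{\delta^2}+C\varepsilon\sqrt{d+\frac d{\delta^2}} .$$

For $n\ge\kappa d$, both $d$ and $d/\delta^2$ are at most $Cn^2/d$. The theorem is trivial unless $\varepsilon n/\sqrt d\le1$, and in that case the last display proves it. □
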